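\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\One}{\bm{1}}
\newcommand{\A}{\bm{A}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\bU}{\bm{U}}
\newcommand{\F}{\bm{F}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\e}{\bm{e}}
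\newcommand{\q}{\bm{q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nstat}{n_{\mathrm{stat}}}
\newcommand{\ncomp}{n_{\mathrm{comp}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Ber}{Ber}

\title{The Computational Cost of Learning and Transferring\\ Sparse Contextual Bigrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Wang and Lee introduced the Sparse Contextual Bigram (SCB), a minimal language model that combines sparse
attention with global knowledge. Their training algorithm starts with a sample-intensive stage. They conjectured
that no efficient algorithm can avoid this stage, and showed that a correlated pretrained model bypasses it.
We determine what the stage costs and what pretraining is worth. Let $N$ be the vocabulary size, $T$ the sequence
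length, $Q$ the sparsity and $\rho\le 1/4$ the correlation of the pretrained model with the task. With unlimited
computation, $\tilde\Theta(NQ(N+Q))$ examples are necessary and sufficient, whatever $\rho$ is. We give a
polynomial-time algorithm that uses
\[
  \tilde O\Big(NQ(N+Q)+\min\big\{N^2Q^2,\ N^{3/2}Q\sqrt T,\ NQ^2/\rho^2\big\}\Big)
\]
examples, and we prove matching lower bounds. These hold unconditionally for low-degree learners. For $T\ge NQ^2$
they hold for every polynomial-time learner, of any architecture, under a planted-subhypergraph assumption.
Thus the initial stage is a computational barrier, although its growth with $T$ stops at $T=NQ^2$. The benefit
of weak pretraining is purely computational, and it begins at $\rho\approx N^{-1/2}$. Training on sequences
generated by the model does not remove the barrier.
\end{abstract}

\section{Introduction}

A transformer that learns to use its context has to find out where to look, and what to do with the token it finds
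there. Each is easy to learn once the other is known, but at initialization neither is known. In experiments,
attention patterns are often acquired only after a long plateau in the loss \cite{GH,ZDLC}. One would like to know
whether such a plateau is a defect of the training method or a property of the learning problem.

Ren, Wang and Lee \cite{RWL} proposed a model in which this question can be posed exactly. In their
\textbf{Sparse Contextual Bigram} (SCB), the last token selects $Q$ of the $T$ earlier positions. The next token is
produced by applying an $N\times N$ transition matrix $\bP$ to the token at one of them. They trained a one-layer
linear transformer with a proximal gradient method, which uses $\poly(T)$ samples in a first stage and
$\poly(N,Q,\log T)$ samples afterwards. They conjectured that the $\poly(T)$ cost is unavoidable in polynomial time
\cite[Section~3.2]{RWL}, and proved that a pretrained matrix correlated with $\bP$ removes the first stage. They
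closed by asking whether that stage can be made cheaper, and what is gained from sequences generated by
iterating the model.

All of these results are upper bounds. They leave open whether pretraining provides anything that a better
algorithm could not. In this paper we show that it does, and by how much. Write
\begin{equation}\label{eq:law}
  \nstat=NQ(N+Q),\qquad
  \Lambda=\min\Big\{N,\ \frac{\sqrt{NT}}{Q},\ \frac1{\rho^2}\Big\},\qquad
  \ncomp=\nstat+NQ^2\Lambda,
\end{equation}
where $\rho$ is the correlation of the pretrained matrix with $\bP$, and $\rho=0$ means training from scratch.
We prove the following.
\begin{itemize}[leftmargin=15pt]
\item \textbf{Sample complexity.} With unlimited computation, $\tilde\Theta(\nstat)$ examples are necessary and
  sufficient. In polynomial time, $\tilde O(\ncomp)$ examples suffice.
\item \textbf{Computational lower bounds.} Low-degree learners need $\tilde\Omega(\ncomp)$ examples. For
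  $T\ge NQ^2$, an average-case reduction extends this to all polynomial-time learners, up to an arbitrarily small
  power. From scratch, the gap between $\nstat$ and $\ncomp$ is then a factor of $\min\{N,Q\}$.
\item \textbf{Dependence on $T$.} The conjectured polynomial growth does occur, with exponent $1/2$, when
  $\max\{N,Q^2/N\}\le T\le NQ^2$. For longer sequences, including those assumed in \cite{RWL}, the conjecture is
  false and the barrier is $N^2Q^2$.
\item \textbf{Transfer learning.} For $T\ge NQ^2$, pretraining does not help if $\rho\le N^{-1/2}$. Above this
  threshold it saves a factor of $N\rho^2$, until the cost reaches $\nstat$.
\item \textbf{Generated sequences.} For long contexts, the reduction gives the same lower bound on the number of
  generated tokens when the data come from iterating the model.
\end{itemize}

\subsection{Related works}

\textbf{Learning sparse attention.} Edelman et al.\ \cite{EGKZ} proved generalization bounds for attention that are
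logarithmic in $T$, without regard to computation. Zucchet et al.\ \cite{ZDLC} and Y\"uksel et al.\ \cite{YAF}
describe how gradient methods acquire sparse patterns. Those results concern particular dynamics, while our lower
bounds concern the problem itself. Chen and Li \cite{CL} prove hardness for attention with many heads; SCB has a
single head. If the selected positions do not depend on the last token, SCB is Raftery's mixture transition
distribution model \cite{Raf}, for which Ost and Takahashi \cite{OT} study lag selection in high dimension.

\textbf{Transfer learning.} Much of the theory measures a statistical benefit \cite{TJJ}, or analyzes a fixed
training procedure \cite{DL,JJS,DBF}. Close in spirit to our work are Jones-McCormick et al.\ \cite{JJS}, where
pretraining speeds up SGD on single-index models, and Xiang and Zhou \cite{XZ}, where side information turns sparse
PCA into sparse mean estimation. Our lower bounds apply to learners that are given the pretrained model, and they
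follow the whole tradeoff between correlation and sample size.

\textbf{Computational--statistical gaps.} SCB resembles sparse PCA. One of our scores is a form of diagonal
thresholding \cite{JL}, and the logarithmic dependence on $T$ by itself is a simple consequence of that idea.
Reductions from planted clique to sparse estimation go back to \cite{BR,MW}. We start from the partite hypergraph
problems of Brennan and Bresler \cite{BB}, but SCB is not of signal-plus-noise form and needs a new reduction
(Section~\ref{sec:idea}). Our low-degree bound adapts the cumulant method of Schramm and Wein \cite{SW} to the
samplewise degree of \cite{BBHLS}.

\subsection{Outline of this paper}

Section~\ref{sec:setup} defines the model, the hardness assumptions and the algorithm.
Sections~\ref{sec:scratch}, \ref{sec:transfer} and~\ref{sec:seq} treat training from scratch, transfer learning and
generated sequences. Formal statements and complete proofs are in Appendices~\ref{app:mom}--\ref{app:ld}.

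\section{Setup}\label{sec:setup}

\textbf{Notations.} As in \cite{RWL}, $\ip{\A}{\A'}_\mu=\Tr(\A\,\mathrm{diag}(\bmu)\A'^\top)$ for matrices with $N$
columns, and $\|\cdot\|_\mu$ is the associated norm. The Euclidean norm is $\|\cdot\|_2$. A \emph{table} is a
function $h:[N]^2\to\R$. For tables, $\ip hg$ and $\|h\|$ refer to $L^2(\bmu\otimes\bmu)$, and $\cH$ is the space of
tables with $\sum_x\mu_xh(y,x)=0$ for all $y$. The symbols $O$, $\lesssim$ and $\asymp$ hide factors that depend only
on the constant $C$ below. A tilde also hides powers of $\log(NT)$.

\subsection{Data-generating model}

Let $\bP\in\R^{N\times N}$ be column-stochastic with stationary distribution $\bmu$. Let
$\bQ=(\q^{(1)},\dots,\q^{(N)})\in\R^{T\times N}$ have probability vectors as columns. An example is a triple
$z=(k,\x,y)$. The context $\x=(x_1,\dots,x_T)$ and the last token $k$ are i.i.d.\ from $\bmu$. The label $y$ has
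conditional law
\[
  \F^*(k,\x)=\bP\X\q^{(k)},\qquad \X=(\e_{x_1},\dots,\e_{x_T}).
\]
So the target is the linear transformer $\V\X\A\e_k$ with $(\V,\A)=(\bP,\bQ)$.

\begin{assumption}[SCB]\label{as:scb}
For a constant $C\ge1$ and a signal level $\kappa\in(0,1]$:
\begin{enumerate}[(a)]
\item each $\q^{(k)}$ has at most $Q$ nonzero entries, where $Q\le T$;
\item these entries lie in $[1/(CQ),C/Q]$, and each $\mu_k$ lies in $[1/(CN),C/N]$;
\item $\|\bP-\bmu\One^\top\|_\mu^2\ge\kappa\|\bmu\|_2^2$.
\end{enumerate}
\end{assumption}

The setting of \cite{RWL} is $\kappa=1$ and $T\ge(NQ)^{10}$. We keep $\kappa$ as a parameter. All our sample sizes
scale as $1/\kappa$.

\begin{definition}\label{def:rho}
Let $\hat\bP$ be a transition matrix with stationary distribution $\bmu$, and let $\bU=\hat\bP-\bmu\One^\top\ne0$. We
call $\hat\bP$ \emph{$\rho$-correlated} with $\bP$ if
\[
  \ip{\bU}{\bP-\bmu\One^\top}_\mu\ge\rho\,\|\bU\|_\mu\|\bP-\bmu\One^\top\|_\mu
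  \qquad\text{and}\qquad \max_{y,x}|U_{yx}|\le C\|\bU\|_\mu .
\]
\end{definition}

The second condition says that no single entry of $\bU$ is much larger than the root mean square norm of a whole
column.

\subsection{Learners and hardness assumptions}

A learner receives $n$ examples, the parameters $N,Q,T,\bmu$, and a $\rho$-correlated $\hat\bP$ if $\rho>0$. It may
output any predictor $\F(k,\x)\in\R^N$. We measure its excess squared loss relative to the unigram predictor:
\[
  \err(\F)=\frac{\E\|\F-\F^*\|_2^2}{\E\|\bmu-\F^*\|_2^2}.
\]
The initial plateau corresponds to $\err=1$. A learner is \emph{efficient} if it runs, and its output can be
evaluated, in time $\poly(n,N,T)$. It has \emph{degree at most $D$} if each output value is a sum of functions that
each depend on at most $D$ examples. These functions are otherwise arbitrary.

Our reduction starts from the following testing problem. An $r$-uniform hypergraph has its vertices divided into $rK$
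known parts of size $B$. Under the null hypothesis, hyperedges appear independently with probability $p_0$. Under the
alternative, one vertex is \emph{planted} uniformly at random in each part, and hyperedges made of planted vertices
appear with probability $p_1$ instead.

\begin{assumption}[Hardness]\label{as:hard}
For all fixed $r\ge3$ and $\eps\in(0,1)$, with $K=\lfloor B^{1-\eps}\rfloor$, no randomized $\poly(B)$-time test has
both error probabilities tending to $0$ as $B\to\infty$. We use two versions:
\begin{enumerate}
\item[\textnormal{(D)}] $p_0=1/2$ and $p_1=1$;
\item[\textnormal{(S)}] $p_0=B^{-a}$ and $p_1=2\sqrt{p_0}$, for every fixed integer $1\le a<r$.
\end{enumerate}
\end{assumption}

\begin{remark}
Version (D) follows from the $k$-partite hypergraph planted clique conjecture \cite[Conjecture~2.3]{BB}. Version (S)
is its sparse counterpart, which we have not seen stated in this form. It is a partite, randomly planted variant of
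the hypergraph Dense vs Random conjecture \cite{CDM}. Its parameters lie strictly inside the region where \cite{DMW}
prove low-degree hardness for the non-partite model. Lemma~\ref{lem:evidence} checks low-degree hardness of (D) and
(S) by a single calculation.
\end{remark}

\subsection{Learning algorithm}\label{sec:alg}

For a weight matrix $\W=(w^{(k)}_t)\in\R^{T\times N}$ and a batch $(k^i,\x^i,y^i)_{i\le m}$, define the table
\[
  H_{\W}(y,x)=\frac1m\sum_{i=1}^m\frac{\ind\{y^i=y\}}{\mu_y}\sum_{t=1}^Tw^{(k^i)}_t
  \Big(\frac{\ind\{x^i_t=x\}}{\mu_x}-1\Big).
\]
Up to centering and rescaling, this is the negative gradient in $\V$ of the squared loss, at $\V=\bmu\One^\top$ and
attention $\W$. We write $H_{\rm unif}$ when all weights are $1$, and $H_{k,t}$ when the only nonzero weight is
$w^{(k)}_t=1/\mu_k$. A prime marks a table computed on an independent batch. A \emph{level set} is a set of the form
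$E=\{(y,x):U_{yx}>s\}$ or $E=\{(y,x):U_{yx}<-s\}$ with $s\ge0$. We write $\nu(E)$ for its mass under
$\bmu\otimes\bmu$.

\medskip\noindent\textbf{Algorithm 1.} Each stage uses fresh examples.
\begin{description}[leftmargin=15pt]
\item[Stage 1 (finding the support).] Compute the following families of scores, each indexed by $(k,t)$:
  \begin{enumerate}[(i)]
  \item $\ip{H_{k,t}}{H'_{k,t}}$;
  \item $\ip{H_{\rm unif}}{H'_{k,t}}$;
  \item $\pm\frac1{m\mu_k}\sum_{i:k^i=k}\big(\ind\{(y^i,x^i_t)\in E\}-\nu(E)\big)$, one family for each level set $E$
    and each sign, if $\hat\bP$ is given.
  \end{enumerate}
  Replace each score by its median over independent repetitions. Each family gives a candidate support
  $S=(S_k)_{k\in[N]}$, where $S_k$ holds the $Q$ positions with the highest scores for $k$.
\item[Stage 2 (fitting).] For each candidate $S$, let $\hat\Phi=H_{\W}$ with $w^{(k)}_t=\ind\{t\in S_k\}$. Put
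  $V_{yx}=\mu_y(1+\hat\Phi(y,x))$. Let the $k$-th column of $\A$ be the Euclidean projection of
  $\big(\ip{\hat\Phi}{H'_{k,t}}/\|\hat\Phi\|^2\big)_{t\in S_k}$ onto the probability simplex over $S_k$, with $0/0=0$.
  Repeat this independently and keep all the fitted models.
\item[Stage 3 (selection).] Output the fitted model $(\V,\A)$ chosen by the rule of Lemma~\ref{lem:s3}.
\end{description}
The \emph{exhaustive variant} skips Stage~1 and treats every support as a candidate.

\section{Results for training from scratch}\label{sec:scratch}

In this section $\rho=0$, so $\ncomp=\nstat+\min\{N^2Q^2,N^{3/2}Q\sqrt T\}$. To \emph{learn} means to reach a small
constant error with probability close to $1$.

\begin{theorem}[informal version of Theorems~\ref{thm:upper}, \ref{thm:red} and~\ref{thm:ld}]\label{thm:scratch}
Consider Assumption~\ref{as:scb} with $T\ge4Q$.
\begin{enumerate}[(a)]
\item With unlimited computation, $\tilde\Theta(\nstat/\kappa)$ examples are necessary and sufficient to learn.
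\item Algorithm~1 is efficient and learns from $\tilde O(\ncomp/\kappa)$ examples.
\item Learners of polylogarithmic degree need $\tilde\Omega(\ncomp/\kappa)$ examples to reach small expected error.
\item Every efficient learner needs $\min\{N^2Q^2,NT\}^{1-o(1)}/\kappa$ examples, even to reach error $0.99$. This
  holds for $\kappa=1$ under \textnormal{(S)}, and for $\kappa=1/N$ under \textnormal{(D)}.
\end{enumerate}
\end{theorem}

For example, take the setting of \cite{RWL} with $Q=N$. About $N^3$ examples determine the model. Under (S), no
efficient learner leaves the plateau before it has seen about $N^4$ examples, and Algorithm~1 leaves it then.

\subsection{Where the rates come from}

This subsection is informal, and we take $\kappa=1$. For each pair $(k,t)$, the data give a contingency table of
$(y,x_t)$ with $N^2$ cells. The $NQ$ relevant tables are all shifted in the same unknown direction
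$\bP-\bmu\One^\top$. In units of the noise, the squared length of the shift is $\xi=n/(NQ^2)$. A direction that has
correlation $\rho$ with the shift therefore identifies the relevant tables once $\xi\rho^2\gtrsim\log T$.

From scratch, the learner must find such a direction in the data. One relevant table has $\rho^2\approx\xi/N^2$, which
leads to $\xi\approx N$ and to score (i). The sum of all $NT$ tables has $\rho^2\approx\xi Q^2/(NT)$, which leads to
$\xi\approx\sqrt{NT}/Q$ and to score (ii). This sum is the gradient at uniform attention that drives the first stage
in \cite{RWL}. The sum of only the relevant tables would be much better than either, but finding it appears to require
a search over supports.

\subsection{The reduction}\label{sec:idea}

In an SCB example, exactly one of the $Q$ relevant positions is the source of the label. A reduction that plants a
weak signal independently at each relevant position produces the wrong distribution. A reduction that chooses which of
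the $Q$ is the source produces the right one. But it then knows its own choice, so it only simulates an easier problem,
and it loses a factor of $Q$. The reduction has to draw a fresh source for every example without knowing which one it
drew.

We read four hidden maps from the planted vertices. The first places one relevant position in each of $Q$ blocks. The
second, $f_2$, selects the source block as $o+f_2(j)$, where $o$ and $j$ are fresh and uniform. The offset $o$ makes
the sources exactly independent across examples, while $f_2(j)$ hides them from the reduction. The last two maps are the
rounds of a Feistel network \cite{Fei}. They define a hidden permutation of the vocabulary, and hence a doubly
stochastic $\bP$. Each token is then drawn by rejection sampling from hyperedge indicators.

Below $N^2Q^2/\kappa$ examples, each indicator is needed only a constant number of times. We obtain that many
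independent copies by guessing a constant number of planted vertices. The details are in Appendix~\ref{app:red}.

\section{Results for transfer learning}\label{sec:transfer}

\begin{theorem}[informal version of Theorems~\ref{thm:upper}, \ref{thm:red} and~\ref{thm:ld}]\label{thm:transfer}
Suppose the learner is given a $\rho$-correlated matrix, with $\rho\le1/4$. Then parts (a)--(c) of
Theorem~\ref{thm:scratch} hold with $\ncomp$ as in \eqref{eq:law}, and Algorithm~1 does not need to know $\rho$. If
$T\ge NQ^2$, then under the assumptions of part (d), every efficient learner needs
\[
  \big(NQ^2\min\{N,\rho^{-2}\}\big)^{1-o(1)}/\kappa
\]
examples to reach error $0.99$.
\end{theorem}

For $T\ge NQ^2$ and $\kappa=1$ there are therefore three regimes, up to lower-order factors.
\begin{center}
\begin{tabular}{l|c|c}
correlation & unlimited computation & polynomial time\\\hline
$\rho^2\le1/N$ & $NQ(N+Q)$ & $N^2Q^2$\\
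$1/N\le\rho^2\le Q/(N+Q)$ & $NQ(N+Q)$ & $NQ^2/\rho^2$\\
$\rho^2\ge Q/(N+Q)$ & $NQ(N+Q)$ & $NQ(N+Q)$
\end{tabular}
\end{center}
The middle column does not change. In the minimax sense, a weakly correlated model helps only because computation is
limited. A random direction has correlation about $1/N$ with the task, so a pretrained model has to be $\sqrt N$ times
better than random before it helps at all. When $\|\bP\|_\mu\asymp\|\bmu\|_2$, the correlation assumption of \cite{RWL}
makes the cosine in Definition~\ref{def:rho} a constant. A constant $\rho$ closes the whole gap.

The hard instances in the reduction have a simple meaning. The vocabulary is divided into classes of size about
$\rho^{-2}$. The pretrained model knows the class of each token's preferred successor, but not the successor itself.

\section{Results for generated sequences}\label{sec:seq}

Ren, Wang and Lee also define an autoregressive version of SCB. A prompt $x_1,\dots,x_{T+1}$ is drawn i.i.d.\ from
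$\bmu$. For $i=0,\dots,n-1$, the token $x_{T+2+i}$ is drawn as the label for the context $(x_{1+i},\dots,x_{T+i})$ and
the last token $x_{T+1+i}$. The learner sees the whole sequence, and its error is measured on a fresh prompt.

\begin{theorem}[informal version of Theorem~\ref{thm:seq}]
If $T\ge(NQ)^4$, the lower bounds for efficient learners in Theorems~\ref{thm:scratch} and~\ref{thm:transfer} also hold
for the number of generated tokens.
\end{theorem}

Generating a sequence reuses the prompt, so it saves context tokens. In the worst case it does not reduce the number
of predictions on which the learner must train.

\section{Conclusion and discussion}

The sample-intensive stage of \cite{RWL} reflects a computational barrier in the SCB task. For long sequences the
barrier lies at $N^2Q^2$ examples. A pretrained model with correlation $\rho$ lowers it to $NQ^2/\rho^2$, and under our
assumptions no efficient learner can make better use of that model. It remains open whether plain stochastic gradient
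training attains \eqref{eq:law}, and whether the case $\kappa=1$ can be derived from version (D) alone.

\appendix

\section{Limitation}

The lower bounds against all efficient learners are conditional, and at $\kappa=1$ they use version (S). For $T<NQ^2$
the reduction gives $NT$ from scratch. The sharp bound $N^{3/2}Q\sqrt T$ in that range is proved only for low-degree
learners. Algorithm~1 outputs a linear transformer, but it is not a descent method. It assumes that $\bmu$ is known, as
\cite{RWL} does, and its transfer guarantee uses the entrywise condition of Definition~\ref{def:rho}. For generated
sequences we prove only a lower bound.

\section{Expectations and variances}\label{app:mom}

Put $\Phi(y,x)=P_{yx}/\mu_y-1$ and $\phi=\|\Phi\|$. Stationarity gives $\Phi\in\cH$. Since
$\phi^2=\sum_{y,x}\mu_x(P_{yx}-\mu_y)^2/\mu_y$ and $\|\bmu\|_2^2\ge1/N$, Assumption~\ref{as:scb} gives
\begin{equation}\label{eq:phi}
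  -1\le\Phi\le CN,\qquad
  \frac\kappa C\le\frac NC\|\bP-\bmu\One^\top\|_\mu^2\le\phi^2\le CN\|\bP-\bmu\One^\top\|_\mu^2 .
\end{equation}
Let $\P_0=\bmu^{\otimes(T+2)}$ and $L^2=L^2(\P_0)$. An example has density $1+\ell$ with respect to $\P_0$, where
\[
  \ell(z)=\sum_tq^{(k)}_t\Phi(y,x_t),\qquad \|\ell\|_{L^2}^2=\|\bQ\|_\mu^2\,\phi^2\ge\phi^2/Q .
\]
Write a predictor as $F(k,\x)_y=\mu_y(1+\hat\ell(z))$. Then $\E\|\F-\F^*\|_2^2=\E_0[\mu_y(\hat\ell-\ell)^2]$, so
\begin{equation}\label{eq:err}
  \err(\F)\le C^2\,\|\hat\ell-\ell\|_{L^2}^2/\|\ell\|_{L^2}^2 .
\end{equation}
For uniform $\bmu$ this is an equality with $C=1$. Set $\omega=1+C^2N/Q$, so that $\omega NQ^2\asymp\nstat$.

\begin{lemma}\label{lem:add}
Let $f(z)=\sum_th_{k,t}(y,x_t)$ with all $h_{k,t}\in\cH$. Then
\[
  \E f=\ip f\ell_{L^2}=\sum_{k,t}\mu_kq^{(k)}_t\ip{h_{k,t}}\Phi,\qquad
  \E f^2=\sum_{k,t}\mu_k\ip{1+q^{(k)}_t\Phi}{h_{k,t}^2}\le\omega\|f\|_{L^2}^2 .
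\]
\end{lemma}
\begin{proof}
Expand $\E_0[f(1+\ell)]$ and $\E_0[f^2(1+\ell)]$, and condition on $(k,y)$. Every factor lies in $\cH$, so a term
vanishes if some $x_t$ occurs in exactly one of its factors. The remaining terms are those displayed. Finally,
$1+q^{(k)}_t\Phi\le\omega$.
\end{proof}

\begin{lemma}\label{lem:table}
We have $H_{\W}\in\cH$ and $\E H_{\W}=\ip{\W}{\bQ}_\mu\Phi$. The covariance operator $\Sigma$ of $H_{\W}$ satisfies
\[
  \|\Sigma\|_{\rm op}\le\frac{\omega\|\W\|_\mu^2}m,\qquad
  \Tr\Sigma\le\frac{C^2N^2\|\W\|_\mu^2}m,\qquad
  \|\Sigma\|_F\le\frac{CN\|\W\|_\mu^2}m\Big(1+\frac{C\phi}Q\Big).
\]
\end{lemma}
\begin{proof}
Membership in $\cH$ is clear from the definition. For $h\in\cH$, $\ip{H_{\W}}h$ is the batch average of
$\sum_tw^{(k)}_th(y,x_t)$. Lemma~\ref{lem:add} gives the mean. It also gives
$\ip h{\Sigma h}\le m^{-1}\|\W\|_\mu^2\ip g{h^2}$, where $g=1+\bar q\Phi$ and $\bar q$ is a weighted average of the
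entries of $\bQ$. So $\Sigma$ is dominated by $m^{-1}\|\W\|_\mu^2$ times the compression to $\cH$ of multiplication by
$g$. The multiplication operator has eigenvalues $g(y,x)\in[0,\omega]$. Their sum is at most $C^2N^2\ip g1=C^2N^2$.
The sum of their squares is at most $C^2N^2\|g\|^2=C^2N^2(1+\bar q^2\phi^2)$.
\end{proof}

If $H$ and $H'$ are independent, with means $\alpha\Phi$, $\alpha'\Phi$ and covariances $\Sigma$, $\Sigma'$, then
$\ip H{H'}$ has mean $\alpha\alpha'\phi^2$ and
\begin{equation}\label{eq:var}
  \operatorname{Var}\ip H{H'}\le\phi^2\big(\alpha^2\|\Sigma'\|_{\rm op}+\alpha'^2\|\Sigma\|_{\rm op}\big)
  +\|\Sigma\|_F\|\Sigma'\|_F .
\end{equation}
Indeed, the fluctuation is a sum of three uncorrelated terms, and the one that is bilinear in the noise has variance
$\Tr(\Sigma\Sigma')$.

\section{Analysis of the algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:scb} holds, and let $\eps,\delta\in(0,1/4)$ and $\rho\in[0,1]$. Algorithm~1 is efficient.
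With probability at least $1-\delta$, it outputs a linear transformer with $\err\le\eps$ from
\[
  O\Big(\frac{\log(NT/\delta)}\kappa\Big(\frac{\nstat}\eps+NQ^2\Lambda\log^2N\Big)\Big)
\]
examples. The exhaustive variant achieves the same from $O(\nstat\log(NT/\delta)/(\kappa\eps))$ examples.
\end{theorem}

Call a candidate $S$ \emph{covering} if $S_k$ contains the support of $\q^{(k)}$ for every $k$. Below, $C'$ is a
sufficiently large constant that depends only on $C$.

\begin{lemma}[Stage 1]\label{lem:s1}
Use $C'\log(NT/\delta)$ repetitions with batch size $m\ge C'(\nstat+NQ^2\Lambda\log^2N)/\kappa$. With probability at
least $1-\delta$, some candidate is covering.
\end{lemma}
\begin{proof}
It is enough to find a family and a number $\Gamma>0$ such that the scores have mean $0$ off the support, mean at least
$\Gamma$ on it, and variance at most $\Gamma^2/40$. By Chebyshev's inequality, a score is then less than $\Gamma/2$ from
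its mean with probability at least $0.9$. With probability $1-\delta$ the same holds for all $NT$ medians, and then
every supported position outranks every unsupported one. We distinguish cases by the term that attains the minimum in
$\Lambda$. Note that $(1+\phi/Q)/\phi^2\lesssim1/\kappa$ by \eqref{eq:phi}.

\emph{Case $\Lambda=N$.} For $H_{k,t}$ we have $\alpha=q^{(k)}_t$ and $\|\W\|_\mu^2=1/\mu_k\le CN$. Family (i) has
$\Gamma=\phi^2/(CQ)^2$. By Lemma~\ref{lem:table} and \eqref{eq:var},
\[
  \frac{\rm Var}{\Gamma^2}\lesssim\frac{\omega NQ^2}{m\phi^2}+\Big(\frac{N^2Q^2(1+\phi/Q)}{m\phi^2}\Big)^2
  \lesssim\frac{\nstat}{m\kappa}+\Big(\frac{NQ^2\Lambda}{m\kappa}\Big)^2 .
\]

\emph{Case $\Lambda=\sqrt{NT}/Q$.} Here $T\le NQ^2$. For $H_{\rm unif}$ we have $\alpha=1$ and $\|\W\|_\mu^2=T$.
Family (ii) has $\Gamma=\phi^2/(CQ)$, and
\[
  \frac{\rm Var}{\Gamma^2}\lesssim\frac{\omega(NQ^2+T)}{m\phi^2}
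  +\Big(\frac{N^{3/2}Q\sqrt T(1+\phi/Q)}{m\phi^2}\Big)^2
  \lesssim\frac{\nstat}{m\kappa}+\Big(\frac{NQ^2\Lambda}{m\kappa}\Big)^2 .
\]

\emph{Case $\Lambda=\rho^{-2}$.} Regard $\bU$ as a table $U$ and let $h=U/\|U\|$. We have
$\ip U\Phi=\ip{\bU}{\bP-\bmu\One^\top}_\mu$ and $\|U\|^2/\|\bU\|_\mu^2\in[1/(CN),C/N]$. So Definition~\ref{def:rho} and
\eqref{eq:phi} give $\ip h\Phi\ge\rho\phi/C$ and $\max|h|\le M:=C^{3/2}\sqrt N$. Put
\[
  \Delta(E)=\ip{\ind_E}\Phi,\qquad \eta=\frac{\rho\phi}{C(4+2\ln M)} .
\]
We claim that some level set has $|\Delta(E)|\ge\eta(\sqrt{\nu(E)}+1/M)$. Otherwise, since
$\nu(|h|>s)\le\min\{1,s^{-2}\}$,
\[
  \ip h\Phi=\int_0^M\big(\Delta(h>s)-\Delta(h<-s)\big)\,ds
  <2\eta\int_0^M\Big(\min\Big\{1,\frac1s\Big\}+\frac1M\Big)ds=\frac{\rho\phi}C,
\]
which is a contradiction. Take family (iii) for this level set, with the sign of $\Delta$. Its scores have mean
$q^{(k)}_t|\Delta|$ and variance at most $(CN/m)(2\nu+q^{(k)}_t|\Delta|)$. With $\Gamma=|\Delta|/(CQ)$, the AM--GM
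inequality gives
\[
  \frac{\rm Var}{\Gamma^2}\lesssim\frac1m\Big(\frac{NQ^2}{\eta^2}+\frac{N^{3/2}Q}\eta\Big)
  \lesssim\frac1m\Big(\frac{NQ^2}{\eta^2}+N^2\Big)\lesssim\frac{NQ^2\Lambda\log^2N+\nstat}{m\kappa}.
\]
In each case the ratio is at most $1/40$ when $C'$ is large.
\end{proof}

The columns of a fitted $\A$ sum to one. So a fitted model has $\hat\ell(z)=\sum_ta^{(k)}_t\hat\Phi(y,x_t)$.

\begin{lemma}[Stage 2]\label{lem:s2}
Let $S$ be covering and $m\ge C'\nstat/(\kappa\eps)$. With probability at least $0.8$, the model fitted on $S$ has
$\|\hat\ell-\ell\|_{L^2}\le16\sqrt\eps\,\|\ell\|_{L^2}$.
\end{lemma}
\begin{proof}
Here $\ip{\W}{\bQ}_\mu=1$ and $\|\W\|_\mu^2=Q$, so Lemma~\ref{lem:table} gives
$\E\|\hat\Phi-\Phi\|^2\le C^2N^2Q/m$. By Markov's inequality, $\|\hat\Phi-\Phi\|\le\sqrt\eps\,\phi$ with probability at
least $0.9$. Condition on such a $\hat\Phi$. Then $\phi/2\le\|\hat\Phi\|\le2\phi$.

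As an estimate of $q^{(k)}_t$, the ratio $\ip{\hat\Phi}{H'_{k,t}}/\|\hat\Phi\|^2$ has bias at most
$2\sqrt\eps\,q^{(k)}_t$ in absolute value, and variance at most $4\omega/(\mu_km\phi^2)$. Projection onto the simplex
does not increase the distance to $\q^{(k)}$. Hence
\[
  \E\|\A-\bQ\|_\mu^2\le4\eps\|\bQ\|_\mu^2+\frac{4\omega NQ}{m\phi^2}\le5\eps\|\bQ\|_\mu^2 .
\]
So $\|\A-\bQ\|_\mu^2\le50\eps\|\bQ\|_\mu^2$ with probability at least $0.9$. The claim follows from
$\|\hat\ell-\ell\|_{L^2}\le\|\A-\bQ\|_\mu\|\hat\Phi\|+\|\bQ\|_\mu\|\hat\Phi-\Phi\|$.
\end{proof}

The selection rule is a standard minimum-distance estimate \cite{Yat}.

\begin{lemma}[Stage 3]\label{lem:s3}
Given fitted models $\ell_1,\dots,\ell_J$ and $C'(N+Q)\log(J/\delta)/(\kappa\eps)$ fresh examples, one can choose an
index $i$ such that, with probability at least $1-\delta$,
\[
  \|\ell_i-\ell\|_{L^2}\le3\min_j\|\ell_j-\ell\|_{L^2}+2\sqrt\eps\,\|\ell\|_{L^2}.
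\]
The running time is polynomial in $J$, $N$, $T$ and the number of examples.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the set of normalized nonzero differences $(\ell_j-\ell_{j'})/\|\ell_j-\ell_{j'}\|_{L^2}$. By
Lemma~\ref{lem:add}, each $f\in\mathcal F$ has mean $\ip f\ell_{L^2}$ and variance at most $\omega$. Put
$\zeta=\sqrt\eps\,\|\ell\|_{L^2}$, so that $\omega/\zeta^2\lesssim(N+Q)/(\kappa\eps)$. Medians of means give estimates
$\theta_f$ that are all within $\zeta$ of $\ip f\ell_{L^2}$, with probability at least $1-\delta$.

Choose $i$ to minimize $\max_{f\in\mathcal F}|\ip f{\ell_i}_{L^2}-\theta_f|$. Let $\ell_j$ be the best model and $d$ its
distance from $\ell$. The criterion is at most $d+\zeta$ for $j$, and hence also for $i$. Taking $f$ parallel to
$\ell_i-\ell_j$ gives $\|\ell_i-\ell_j\|_{L^2}\le2(d+\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
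Repeat Stage~2 $O(\log(1/\delta))$ times. By the three lemmas and \eqref{eq:err}, the output has
$\err\le2500C^2\eps$ with probability at least $1-3\delta$. Now rescale $\eps$ and $\delta$. There are $O(N^2)$ level
sets, so $J=O(N^2\log(1/\delta))$ and the running time is polynomial. In the exhaustive variant a covering candidate
always exists, and $\log J=O(NQ\log T+\log(1/\delta))$.
\end{proof}

\section{The reduction}\label{app:red}

\begin{theorem}\label{thm:red}
Let $N$, $Q$, $T$ and $\sqrt\lambda$ be fixed integer powers of an integer $B\to\infty$, with $1<\lambda\le N$,
$1\le Q<T$ and $\lambda T>NQ$. Put $T_0=\min\{T,NQ^2\}$. Let $\rho=(2\lambda)^{-1/2}$ if $\lambda<N$, and $\rho=0$ if
$\lambda=N$. Assume either \textnormal{(S)} and $\kappa=1$, or \textnormal{(D)} and $\kappa=1/N$. Fix
$\eps,\eta\in(0,1/2)$. Then no efficient learner that uses
\[
  n=\lfloor B^{-\eps}\lambda T_0/\kappa\rfloor
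\]
examples can achieve $\err\le1-\eta$ with probability $2/3$ on every instance of Assumption~\ref{as:scb}, for all large
$B$.
\end{theorem}

The exponents are arbitrary integers, so the theorem covers a dense set of polynomial scalings. Taking $\lambda=N$
gives Theorem~\ref{thm:scratch}(d). Taking $\lambda<N$ gives the bound in Theorem~\ref{thm:transfer}. For
$\rho\le N^{-1/2}$ we take $\lambda=N/B^2$ with $B$ a small power of $N$, and use that a $\rho$-correlated matrix is
also $\rho'$-correlated for all $\rho'\le\rho$.

\subsection{Four hidden maps}

Write $T_0/Q=B^{g_1}$, $Q=B^{g_2}$ and $\sqrt\lambda=B^{g_3}=B^{g_4}$, and let $G_i=\Z_B^{g_i}$. Set
\[
  r=g_1+g_2+g_3+g_4+1,\qquad K=\lfloor B^{1-\eps/(3r)}\rfloor,\qquad R=\lceil6r/\eps\rceil .
\]
Under (S) we take $p_0=1/N$. This is allowed, since $B^{r-1}=\lambda T_0>N$. In both versions $1/(Np_0)\le2\kappa$.

Arrange the $rK$ parts into $r$ \emph{modes} of $K$ parts each. Label the vertices of a mode by pairs
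$(j,v)\in\Z_K\times\Z_B$, where $j$ is the part. A \emph{guess} is a choice of one vertex in each of the first $R$ parts
of the last mode. There are $B^R$ guesses. For each guessed vertex, consider the hyperedges that contain it and one
vertex from each of the other modes. Their indicators form an array indexed by $(\Z_K\times\Z_B)^{r-1}$, so a guess
gives $R$ arrays.

Under the null, all these bits are independent $\Ber(p_0)$ variables. Under the alternative, call a guess
\emph{correct} if all its vertices are planted. Given the planted set and the correct guess, the bits are independent.
A bit is then $\Ber(p_1)$ if its index consists of planted vertices, and $\Ber(p_0)$ otherwise.

Split the first $r-1$ modes into groups of sizes $g_1,\dots,g_4$. Define $f_i:G_i\to G_i$ coordinatewise. In each mode of
group $i$, it sends $j\in\{0,\dots,B-1\}$ to the value $v$ for which $(j\bmod K,v)$ is planted. A \emph{query} is a tuple
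$((j_i,v_i))_{i\le4}$ with $j_i,v_i\in G_i$. It is \emph{marked} if $v_i=f_i(j_i)$ for all $i$. Under the null, no query
is marked.

The \emph{ideal oracle} answers each query with a fresh bit, which is $\Ber(p_1)$ if the query is marked and $\Ber(p_0)$
otherwise. The \emph{real oracle} reduces the coordinates of the $j_i$ modulo $K$, which gives an array index. It
answers the $s$-th access to that index from the $s$-th array, and aborts if $s>R$. Under the null, and under the
alternative with the correct guess, the two oracles can be coupled to agree until an abort. Each index comes from at
most $\lceil B/K\rceil^r\le3^rB^{\eps/3}$ queries.

\subsection{Simulating an example}

Identify the vocabulary with $[N/\lambda]\times G_3\times G_3$, and call the first coordinate the \emph{class}. Define
\[
  \pi(c,y_1,y_2)=(c,x_1,x_2),\qquad x_1=y_1+f_3(y_2),\quad x_2=y_2+f_4(x_1).
\]
This is a permutation for any $f_3$ and $f_4$. Identify $T_0$ of the positions with the pairs $(b,v)\in G_2\times G_1$,
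and call them \emph{special}. Since $|G_1|$ divides $NQ$, we can fix a map $\iota:[N]\times G_2\to G_1$ whose fibers
have equal size. The hidden instance has uniform $\bmu$ and
\[
  \q^{(k)}=\text{uniform on }\{(b,f_1(\iota(k,b))):b\in G_2\},\qquad
  P_{yx}=\frac{1-\gamma}N+\gamma\,\ind\{x=\pi(y)\},
\]
where
\[
  \gamma=\frac{p'}{N-1}\Big(\frac{1-(1-p_0)^N}{p_0}-1\Big),\qquad p'=\frac{p_1-p_0}{1-p_0}.
\]
If $\lambda<N$, the pretrained matrix is $\hat P_{yx}=\lambda^{-1}\ind\{x\text{ and }y\text{ have the same class}\}$. It
does not depend on the planted set.

\begin{lemma}\label{lem:valid}
For large $B$, the hidden instance satisfies Assumption~\ref{as:scb} with $C=1$, and $\hat\bP$ is $\rho$-correlated with
$\bP$ if $\lambda<N$. Moreover, $\sigma^2:=\E\|\bmu-\F^*\|_2^2=\gamma^2(N-1)/(NQ)\ge\kappa/(NQ)$.
\end{lemma}
\begin{proof}
The matrix $\bP$ is doubly stochastic, and $\|\bP-\bmu\One^\top\|_\mu^2/\|\bmu\|_2^2=\gamma^2(N-1)$. Under (S) this
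tends to $4(1-1/e)^2>1$. Under (D) it equals $(1-2^{1-N})^2/(N-1)$, which is at least $1/N$ for large $N$. The formula
for $\sigma^2$ follows from $\|\bQ\|_\mu^2=1/Q$.

Since $\pi$ preserves classes, $\ip{\bU}{\bP-\bmu\One^\top}_\mu=\gamma\|\bU\|_\mu^2$, where
$\|\bU\|_\mu^2=1/\lambda-1/N\ge1/(2\lambda)$. So the squared cosine is $(N/\lambda-1)/(N-1)\ge1/(2\lambda)$. Also
$\max|U_{yx}|\le1/\lambda\le\|\bU\|_\mu$.
\end{proof}

\noindent\textbf{The sampler.} Draw tokens $k$ and $y=(c,y_1,y_2)$, and elements $j,o\in G_2$, all independent and
uniform. Fill the non-special positions with uniform tokens. For each special position $(b,v)$, scan the tokens
$x=(c',x_1,x_2)$ in a fresh uniformly random order, and obtain a bit for each token reached. If $c'\ne c$, the bit is a
private $\Ber(p_0)$ coin. If $c'=c$, it is the answer to the query
\begin{equation}\label{eq:query}
  \big((\iota(k,b),\,v),\ (j,\,b-o),\ (y_2,\,x_1-y_1),\ (x_1,\,x_2-y_2)\big).
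\end{equation}
Stop at the first token whose bit is $1$, and put that token at $(b,v)$. If all bits are $0$, use a uniform token.

\begin{lemma}\label{lem:exact}
With the ideal oracle and a fixed planted set, the sampler returns i.i.d.\ examples of the hidden instance. Under the
null, it returns i.i.d.\ examples from $\P_0$.
\end{lemma}
\begin{proof}
The query \eqref{eq:query} is marked exactly when $b=b^*:=o+f_2(j)$, $v=f_1(\iota(k,b))$ and $x=\pi(y)$. Because $o$ is
fresh, $b^*$ is uniform and independent of $(k,y)$ and of the other examples. Given $(k,y,j,o)$, the positions are
filled independently. By symmetry, a position with no marked query receives a uniform token. This proves the claim
under the null.

Now consider the one position that has a marked query. Its marked bit can be generated by forcing it to $1$ with
probability $p'$, and otherwise drawing it from $\Ber(p_0)$. So the token $\pi(y)$ is chosen with probability
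\[
  \frac{1-p'}N+\frac{p'}N\sum_{i=0}^{N-1}(1-p_0)^i=\frac{1-\gamma}N+\gamma .
\]
The other tokens are equally likely, so $x$ is chosen with probability $P_{yx}$. Averaging over $b^*$, the example has
density $\sum_tq^{(k)}_tNP_{y,x_t}=1+\ell$ with respect to $\P_0$.
\end{proof}

\begin{lemma}\label{lem:reads}
Suppose $2n\lceil\log B\rceil$ examples are sampled with the ideal oracle. For large $B$, with probability at least
$1-B^{-r}$, no array index is accessed more than $R$ times.
\end{lemma}
\begin{proof}
Within one example, the values $(v_1,\dots,v_4)$ of a query determine $(b,v,x)$. So an example accesses each index at
most once. Fix a query $((j_i,v_i))_{i\le4}$. An example can issue it only if
\[
  j=j_2,\qquad \iota(k,o+v_2)=j_1,\qquad (y_1,y_2)=(j_4-v_3,\,j_3).
\]
These events are independent, with probabilities $1/Q$, $Q/T_0$ and $1/\lambda$. In addition, one particular scan must
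reach one particular token. Every bit equals $1$ with probability at least $p_0$, so this has conditional probability at
most $N^{-1}\sum_{i\ge0}(1-p_0)^i=1/(Np_0)\le2\kappa$.

An example therefore accesses a given index with probability at most $3^rB^{\eps/3}\cdot2\kappa/(\lambda T_0)$. The
total number of accesses to the index is a sum of independent indicators, with mean at most $B^{-\eps/2}$ for large $B$.
It exceeds $R$ with probability at most $B^{-\eps R/2}\le B^{-3r}$. There are at most $B^{2r}$ indices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}

Suppose such a learner exists. We build a test. For each guess, perform $\lceil\log B\rceil$ rounds with the real
oracle, and discard the guess if the oracle aborts. In each round, run the learner on $n$ sampled examples, within its
time bound. Project the values of its predictor $\F$ onto the probability simplex, which does not increase the error.
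Then average
\[
  Z=\|\e_y-\bmu\|_2^2-\|\e_y-\F(k,\x)\|_2^2
\]
over $n$ further examples. Accept if this average is at least $\eta\sigma^2/2$ in some round for some guess. The test
runs in time $\poly(B)$.

Let $w=\E\|\F-\bmu\|_2^2$. Since $Z=2(\F-\bmu)^\top(\e_y-\bmu)-\|\F-\bmu\|_2^2$, we have
$|Z|\le3\|\F-\bmu\|_2\le3$, and hence $\E Z^2\le9w$. Also $\lambda T_0\ge BNQ$, so Lemma~\ref{lem:valid} gives
$n\sigma^2\ge B^{1-\eps}/2\ge\sqrt B/2$. Below, $c_0>0$ is an absolute constant.

\emph{Under the null.} With the ideal oracle, $y$ is uniform and independent of $(k,\x)$, so $\E Z=-w$. Acceptance
requires a deviation of $u=w+\eta\sigma^2/2$, and the variance of $Z$ is at most $9u$. By Bernstein's inequality, a round
accepts with probability at most $\exp(-c_0\eta\sqrt B)$. Aborts can only lower the probability of acceptance. A union
bound over the $B^R\lceil\log B\rceil$ rounds shows that the test accepts with probability $o(1)$.

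\emph{Under the alternative.} Fix the planted set, and consider the correct guess with the ideal oracle. By
Lemmas~\ref{lem:valid} and~\ref{lem:exact}, each round has $\err(\F)\le1-\eta$ with probability at least $2/3$. In that
case $\E Z=\sigma^2(1-\err(\F))\ge\eta\sigma^2$ and $w\le4\sigma^2$. By Bernstein's inequality, the round then accepts
except with probability $\exp(-c_0\eta^2\sqrt B)$. The rounds are independent, so one of them accepts with probability
$1-o(1)$. By Lemma~\ref{lem:reads}, the same holds with the real oracle.

Both error probabilities tend to $0$, which contradicts Assumption~\ref{as:hard}. \qed

\subsection{Generated sequences}

\begin{theorem}\label{thm:seq}
In Theorem~\ref{thm:red}, suppose also that $T\ge(NQ)^4$. The conclusion still holds if the learner is given a prompt
followed by $n$ generated tokens, as in Section~\ref{sec:seq}.
\end{theorem}
\begin{proof}
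Here $T_0=NQ^2$ and $n\le N^3Q^2$, so $nT_0\le T$. Take the special positions to be $1,1+n,\dots,1+(T_0-1)n$. Then the
indices $t+i$, for $t$ special and $0\le i<n$, are distinct and lie in $[T]$.

Draw $x_{T+1},\dots,x_{T+1+n}$ independently and uniformly. For each $i$, run the sampler with
$(k,y)=(x_{T+1+i},x_{T+2+i})$, and store its token for the special position $t$ as $x_{t+i}$. Fill the rest of the prompt
uniformly. The proof of Lemma~\ref{lem:exact} shows that, given $(k,y)$, the tokens from run $i$ have density
$1+\ell(z_i)$, where $z_i$ is the example seen at step $i$. So the sequence has density $\prod_i(1+\ell(z_i))$ with
respect to the uniform law. This is exactly the law of a generated sequence.

The pairs $(k,y)$ are independent across even $i$, and also across odd $i$. Applying the proof of
Lemma~\ref{lem:reads} to each parity shows that $2R$ arrays suffice. The test is otherwise unchanged, and it still
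averages $Z$ over independent examples.
\end{proof}

\subsection{Evidence for the hardness assumption}

The next lemma is not used in any proof. It verifies the usual low-degree criterion for hardness of testing \cite{KWB}.

\begin{lemma}\label{lem:evidence}
In both versions of Assumption~\ref{as:hard}, the projection of the likelihood ratio onto polynomials of degree
$D\le(\log B)^{1+1/r}$ has squared norm $1+o(1)$ under the null.
\end{lemma}
\begin{proof}
In both versions, $\chi=(p_1-p_0)^2/(p_0(1-p_0))\le4$. Expanding in products of standardized indicators, the squared
norm equals $\E\sum_{i\le D}\binom{\binom Jr}i\chi^i$. Here $J\sim\mathrm{Bin}(rK,1/B)$ is the overlap of two independent
planted sets, so $\P(J=j)\le(rB^{-\eps})^j$. For $J=j\ge1$, the inner sum is at most $\min\{5^{j^r},(5j^r)^D\}$. Fix
$c\in(1/r,1/(r-1))$. Using the first bound for $j\le(\log B)^c$ and the second for larger $j$, this minimum is
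$B^{o(1)j}$, uniformly in $j$. So the terms with $j\ge1$ sum to $o(1)$.
\end{proof}

\section{Unconditional lower bounds}\label{app:ld}

\begin{theorem}\label{thm:ld}
Let $N\ge16$ be a multiple of $8$, let $T\ge2Q$ be a multiple of $Q$, and let $\rho\le1/4$. There are a fixed matrix
$\hat\bP$ and a random instance of Assumption~\ref{as:scb} with the following properties. The matrix $\hat\bP$ is
$\rho$-correlated with $\bP$ with probability at least $1-e^{-N/64}$, and:
\begin{enumerate}[(a)]
\item if $n\le c_0\nstat/\kappa$ for an absolute constant $c_0>0$, every learner has $\E\err\ge1/8$, and has
  $\err\ge1/16$ with probability at least $1/64$;
\item if $\Lambda\ge16(D+1)^6$ and $n\le NQ^2\Lambda/(112\,\kappa(D+1)^6)$, every learner of degree at most $D$ has
  $\E\err\ge1-2Q/T$.
\end{enumerate}
\end{theorem}

Other values of $T$ are handled by leaving some positions unused. If $\Lambda<16(D+1)^6$, then $\ncomp$ is within a
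factor $\poly(D)$ of $\nstat$, and (a) applies. So Theorems~\ref{thm:upper} and~\ref{thm:ld} together give parts
(a)--(c) of Theorems~\ref{thm:scratch} and~\ref{thm:transfer}.

\subsection{The random instance}

Let $\bmu$ be uniform, and cut $[T]$ into $Q$ intervals of equal length. A \emph{block} $b$ is a pair of a last token and
an interval, so there are $NQ$ blocks. For each block, draw $s_b$ uniformly from its interval. Let $\q^{(k)}$ be uniform
on the $Q$ positions drawn for $k$.

Write each token as $x=(a(x),\sigma(x))\in[N/8]\times\mathbb F_2^3$. A \emph{cell} is an element of $[N/8]^2$, so there
are $d=N^2/64$ cells. Let $\beta=2\max\{\rho,N^{-1/2}\}\le1/2$. For each cell $c$, let $u_c\in\mathbb F_2^3$ be $0$ with
probability $\beta$, and uniform otherwise. All the $s_b$ and $u_c$ are independent. With $\chi$ ranging over the seven
nontrivial characters of $\mathbb F_2^3$, put
\[
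  \Phi(y,x)=\frac{\sqrt\kappa}2\sum_\chi\chi\big(\sigma(y)+\sigma(x)+u_{(a(y),a(x))}\big),\qquad
  P_{yx}=\frac{1+\Phi(y,x)}N .
\]
Then $\bP$ is doubly stochastic, $\Phi\ge-1/2$ and $\phi^2=7\kappa/4$. So Assumption~\ref{as:scb} holds with $C=1$. Let
$\hat\bP$ be the same matrix with every $u_c=0$. Its centered entries are at most $7\sqrt\kappa/(2N)$ in absolute value,
which is at most $\|\bU\|_\mu=\sqrt{7\kappa/(4N)}$.

Let $\psi(u)=(\chi(u))_\chi/\sqrt7$. This is a unit vector, and $\E\psi(u_c)=\beta\psi(0)$. The cosine in
Definition~\ref{def:rho} equals $d^{-1}\sum_c\psi(u_c)^\top\psi(0)$. It is an average of independent variables in
$[-1/7,1]$ with mean $\beta$. By Hoeffding's inequality, it is at least $\beta/2\ge\rho$, except with probability
$e^{-d\beta^2/4}\le e^{-N/64}$.

The functions
\[
  z\mapsto\sqrt{Nd}\;\ind\{k=k'\}\,\ind\{(a(y),a(x_t))=c\}\,\chi(\sigma(y)+\sigma(x_t)),
\]
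indexed by $(k',t,c,\chi)$, are orthonormal in $L^2$ and have mean zero. In these coordinates,
\begin{equation}\label{eq:coord}
  \ell=\sqrt\theta\bigoplus_{e=(b,c)}X_e,\qquad X_{(b,c)}=\e_{s_b}\otimes\psi(u_c),\qquad
  \theta=\frac{7\kappa}{4NQ^2d}.
\end{equation}
Each $X_e$ is a unit vector. Let $\sqrt\theta\,\hat X_e$ be the corresponding coordinates of the learner's $\hat\ell$.
By the equality case of \eqref{eq:err} and Bessel's inequality, $\err$ is at least the average over $e$ of
$\|\hat X_e-X_e\|_2^2$.

\begin{proof}[Proof of Theorem~\ref{thm:ld}(a)]
Fix $e=(b,c)$. Resample $u_c$ if $N\ge Q$, and resample $s_b$ otherwise. Let $\ell'$ and $X'_e$ be the resulting
objects. By \eqref{eq:coord}, $\|\ell-\ell'\|_{L^2}^2$ is at most $4\theta NQ$ in the first case and at most $2\theta d$
in the second. In both cases it is $O(\kappa/\nstat)$. Since $1+\ell'\ge1/2$, the KL divergence per example is at most
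$2\|\ell-\ell'\|_{L^2}^2$. For small $c_0$, Pinsker's inequality then shows that the two laws of the data are within total
variation distance $1/2$. Le Cam's two-point bound gives
\[
  \E\|\hat X_e-X_e\|_2^2\ge\tfrac18\,\E\|X_e-X'_e\|_2^2\ge\tfrac18,
\]
because $\E\|X_e-X'_e\|_2^2$ equals $2(1-\beta^2)$ or $2(1-Q/T)$. Finally, $\|\ell\|_{L^2}$ is deterministic. Projecting
$\hat\ell$ onto the ball of that radius does not increase the error, and makes it at most $4$. Applying the bound on the
mean to the projected learner gives the bound in probability.
\end{proof}

\subsection{A cumulant bound}

The next lemma is a version for i.i.d.\ examples of the bound of Schramm and Wein \cite{SW}. Joint cumulants are taken
over the random instance.

\begin{lemma}\label{lem:cum}
Let $X$ be a real function of the instance, and put $\mathcal K_j(z_1,\dots,z_j)=\cum(X,\ell(z_1),\dots,\ell(z_j))$.
Every function $f$ of the $n$ examples with degree at most $D$ satisfies
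\[
  \E(f-X)^2\ge\E X^2-\sum_{j=0}^D(4n)^j\|\mathcal K_j\|_{L^2(\P_0^j)}^2 .
\]
\end{lemma}
\begin{proof}
Since $\ell\ge-1/2$, the examples can be generated as follows. Draw $w_1,\dots,w_n$ from $\P_0$, independently of the
instance. With probability $1/2$ let $z_i=w_i$, and otherwise draw $z_i$ from the density $1+2\ell$. Define
\[
  G=\sum_{I\subseteq[n],\,|I|\le D}2^{|I|}\mathcal K_{|I|}(w_I).
\]
By multilinearity of cumulants, $\mathcal K_j$ has $\P_0$-mean zero in each argument. So the terms of $G$ are orthogonal,
and $\E G^2\le\sum_{j\le D}(4n)^j\|\mathcal K_j\|^2$.

The functions of degree at most $D$ are spanned by the products $f=\prod_{i\in J}f_i(z_i)$ with $|J|\le D$ and
$\E_0f_i=0$. Put $Y_i=\ip{f_i}\ell_{L^2}$. Given $w$ and the instance, such a product has mean
$\prod_{i\in J}(f_i(w_i)/2+Y_i)$. Therefore
\[
  \E[Gf]=\sum_{I\subseteq J}\cum\big(X,(Y_i)_{i\in I}\big)\,\E\prod_{i\in J\setminus I}Y_i
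  =\E\Big[X\prod_{i\in J}Y_i\Big]=\E[Xf],
\]
where the middle step is the moment--cumulant recursion. By linearity, $\E[Gf]=\E[Xf]$ for every $f$ of degree at most
$D$. Hence $\E(f-X)^2=\E X^2-\E G^2+\E(f-G)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}(b)]
Fix $e_0$, and apply Lemma~\ref{lem:cum} to each coordinate of $X_{e_0}$. By \eqref{eq:coord}, it suffices to show that
\begin{equation}\label{eq:goal}
  \sum_{j=0}^D(4n\theta)^j\sum_{e_1,\dots,e_j}\big\|\cum(X_{e_0},\dots,X_{e_j})\big\|_2^2\le\frac{2Q}T,
\end{equation}
where the joint cumulant of vectors is a tensor. Put
\[
  \xi=\frac{\Lambda}{16(D+1)^6}\ge1,\qquad L=\max\Big\{1,\frac{NQ^2}T\Big\},\qquad \zeta=\frac1{2(D+1)^6}.
\]
We have $\beta^2\le4/\Lambda$ and $\sqrt{L/d}\le8/\Lambda$. Together with the bound on $n$, this gives
\begin{equation}\label{eq:small}
  4n\theta\le\xi/d,\qquad \xi\beta^2\le\zeta,\qquad \xi^2L/d\le\zeta^2 .
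\end{equation}

\emph{Size of one cumulant.} View $e_0,\dots,e_j$ as the edges of a bipartite multigraph on blocks and cells. If it is
disconnected, the cumulant vanishes by independence. Suppose it is connected, with $r+1$ blocks and $s+1$ cells, and that
$s_1$ of the cells have degree one.

The cumulant is a sum over the partitions $\mathcal P$ of $\{0,\dots,j\}$. Each term is $\pm(|\mathcal P|-1)!$ times a
tensor product of moments. The coefficients have total absolute value at most $(j+1)^{j+1}\le(D+1)^{2j}$. Each moment
factors over blocks and cells. For $i\ge1$ we have $\|\E\,\e_{s_b}^{\otimes i}\|_2^2=Q/T$ and
$\|\E\,\psi(u_c)^{\otimes i}\|_2\le1$, and the latter norm equals $\beta$ when $i=1$. Hence
\[
  \big\|\cum(X_{e_0},\dots,X_{e_j})\big\|_2^2\le(D+1)^{4j}(Q/T)^{r+1}\beta^{2s_1}.
\]

\emph{Counting.} The \emph{shape} of a sequence of edges records which of its blocks coincide and which of its cells
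coincide. There are at most $(D+1)^{2j}$ shapes. With $e_0$ fixed, each shape is realized by at most $(NQ)^rd^s$
sequences.

A connected multigraph with $j+1$ edges has at most $j+2$ vertices, so $r\le j-s$. Also $\sum_c(\deg c-1)=j-s$, so at most
$j-s$ cells have degree two or more. Thus $s\le s_1+(j-s)$, that is, $j\le s_1+2(j-s)$. By \eqref{eq:small}, one shape
contributes to \eqref{eq:goal} at most $(D+1)^{4j}Q/T$ times
\[
  (\xi/d)^jL^rd^s\beta^{2s_1}\le\xi^j(L/d)^{j-s}\beta^{2s_1}
  \le(\xi\beta^2)^{s_1}(\xi^2L/d)^{j-s}\le\zeta^{s_1+2(j-s)}\le\zeta^j .
\]
Summing over shapes and over $j$, the left side of \eqref{eq:goal} is at most
$(Q/T)\sum_{j\ge0}\big((D+1)^6\zeta\big)^j=2Q/T$.
\end{proof}

\end{document}
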